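# A direct proof of strong NP-hardness for the robust knapsack problem with uncertain weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Talla Nobibon and Leus showed that the knapsack problem with uncertain weights is strongly NP-hard when the number of scenarios is unbounded. Their proof and the standard proof by independent sets both leave the hardness to a cited special case. We give a two-paragraph proof that uses only the NP-completeness of satisfiability. It has one item per literal, one scenario per clause and a single rule for the weights. We also include short proofs of their two theorems on relative regret.

**Keywords:** knapsack problem; discrete scenarios; strong NP-hardness; satisfiability.

## 1. Introduction

A solution to a robust knapsack problem must fit into the knapsack under each of several scenarios. For a fixed number of scenarios, dynamic programming finds a best solution in pseudo-polynomial time. Talla Nobibon and Leus [1, Theorem 4.6] prove that the problem becomes strongly NP-hard when the number of scenarios is unbounded, even if only the weights are uncertain. We take this to be the main theorem of [1]. The two other theorems of that paper concern relative regret and are obtained there by reference to proofs in [2].

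In this paper we derive the main theorem directly from satisfiability. The proof rests on one observation: if the literals of a clause weigh 0 and all other literals weigh 1, then $p$ literals fit into a knapsack of capacity $p-1$ exactly when one of them belongs to the clause. This replaces the matching gadgets or the conflict graph on which the earlier proofs depend.

Section 2 defines the problems, and Section 3 discusses earlier proofs and the origin of our ingredients. Section 4 contains the proof and compares it with its predecessors. The regret criteria are treated in Section 5, and Section 6 concludes.

## 2. Problem statement

An instance consists of a set $N$ of items, a capacity $b$ and an explicitly listed, non-empty set $S$ of scenarios. Under scenario $s$, item $i$ has profit $v_i^s$ and weight $a_i^s$. All data are non-negative integers. Following [1], we make three *standing assumptions*: the scenarios are distinct, no weight exceeds $b$, and the total weight of $N$ exceeds $b$ in some scenario.

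We write solutions as subsets $X\subseteq N$. The set $X$ *fits* under $s$ if $\sum_{i\in X}a_i^s\le b$, and it is *feasible* if it fits under every scenario. Let $K$ be the family of feasible sets; it is closed under taking subsets. Put $F_s(X)=\sum_{i\in X}v_i^s$, and let $F_s^*$ be the largest value of $F_s$ on the sets that fit under $s$. The criteria of absolute robustness, min-max regret and min-max relative regret give, respectively,

$$
\begin{aligned}
(\mathrm{AbKP})\qquad &\max_{X\in K}\ \min_{s\in S}\ F_s(X),\\
(\mathrm{RgKP})\qquad &\min_{X\in K}\ \max_{s\in S}\ \bigl(F_s^*-F_s(X)\bigr),\\
(\mathrm{ReKP}_0)\qquad &\min_{X\in K}\ \max_{s\in S}\ \bigl(1-F_s(X)/F_s^*\bigr).
\end{aligned}
$$

The last problem requires $F_s^*>0$ for all $s$. When the profits do not depend on the scenario, AbKP becomes

$$
(\text{AbKP\_W})\qquad \max_{X\in K}\ \sum_{i\in X}v_i .
$$

We call $S$ *unbounded* when no constant bound is imposed on $|S|$. A problem is *strongly NP-hard* if it is NP-hard on instances whose numbers are bounded by a polynomial in the input length.

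## 3. Literature review

Talla Nobibon and Leus [1] express 3-Dimensional Matching (3DM) as a special case of AbKP_W, with triples as items and elements as scenarios. For the hardness of 3DM they cite Garey and Johnson [3], who reach it from satisfiability by way of 3-SAT and a construction with three kinds of gadgets.

The simplest earlier proof known to us is folklore for multi-dimensional knapsack problems. It writes Independent Set with one constraint $x_u+x_w\le 1$ per edge $uw$. Chekuri and Khanna [4] and Gurski and Rehs [5] make further use of the connection between these problems. Independent Set is precisely AbKP_W with unit profits, $b=1$ and two non-zero weights per scenario. Citing its hardness therefore amounts to citing the theorem for a subclass of instances. The work is done by Karp's reduction [6] from satisfiability to Clique, read in the complementary graph.

Our ingredients also have precedents. Statement $(\star)$ below is the textbook reduction from satisfiability to Hitting Set, and Eppstein and Lueker [7] use the same counting of complementary pairs for a selection problem. Representing covering conditions by scenarios is familiar from work on uncertain profits, see Yu [8] and Aissi et al. [2]. Alyoubi et al. [9] encode set cover in a regret problem by giving incident pairs a small coefficient and all other pairs the coefficient 1. We claim none of these devices as new. Our contribution is to combine them into a complete proof for uncertain weights.

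## 4. Absolute robustness

### 4.1 Uncertainty in the weights only

We start from the problem SAT, with no restriction on the length of the clauses.

**Instance:** Boolean variables $z_1,\dots,z_p$ and a set of clauses, each a non-empty set of literals from $z_1,\bar z_1,\dots,z_p,\bar z_p$.

**Question:** Is there a truth assignment under which every clause contains a true literal?

SAT is NP-complete by Cook's theorem [10], [3, Theorem 2.1]. We may assume that $p\ge 2$.

**Theorem 4.1** ([1, Theorem 4.6]). *With $S$ unbounded, AbKP_W is strongly NP-hard, even if all profits are 1 and all weights are 0 or 1.*

**Proof:** Given an instance of SAT, add the $p$ clauses $\{z_j,\bar z_j\}$, which every assignment satisfies. A set of $p$ literals meets all these disjoint pairs exactly when it is the set of true literals of an assignment. Hence

$$
\text{the instance is satisfiable}\iff\text{some set of $p$ literals meets every clause.}\tag{$\star$}
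$$

Take the literals as items, each with profit 1, and let $b=p-1$. For each clause $C$, create a scenario in which the literals of $C$ weigh 0 and all others weigh 1. Under this scenario a set $X$ of $p$ items weighs $p-|X\cap C|$, so it fits if and only if it meets $C$. By $(\star)$, the instance is satisfiable if and only if some set of $p$ items is feasible, that is, if and only if the optimal profit is at least $p$. The construction takes polynomial time and uses no number larger than $p$. □

These instances satisfy the standing assumptions. Distinct clauses give distinct scenarios, every weight is at most $1\le b$, and the total weight under the scenario of $\{z_1,\bar z_1\}$ is $2p-2>b$.

**Example 1.** *Let $p=2$, with clauses $\{z_1,z_2\}$ and $\{\bar z_1\}$. Let the binary variables $x_1,x_2,x_3,x_4$ select the items $z_1,\bar z_1,z_2,\bar z_2$. The two given clauses and the two added clauses yield, in this order,*

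$$
x_2+x_4\le 1,\qquad x_1+x_3+x_4\le 1,\qquad x_3+x_4\le 1,\qquad x_1+x_2\le 1 .
$$

*The only feasible pair of items is $\{\bar z_1,z_2\}$, which is also the only satisfying assignment.*

### 4.2 Comparison with the earlier proofs

Table 1 traces each proof back to the common starting point, Cook's theorem.

| | Via 3DM [1, 3] | Via Independent Set [6] | Theorem 4.1 |
|---|---|---|---|
| Auxiliary construction | truth-setting, clause-testing and garbage-collection gadgets | conflict graph with two kinds of edges | $p$ tautological clauses |
| An item is | a triple | an occurrence of a literal | a literal |
| A scenario is | an element | a conflicting pair of occurrences | a clause |
| Number of items | $O(m^2p^2)$ | $3m$ | $2p$ |
| Number of scenarios | $6mp$ | $O(m^2)$ | at most $m+p$ |

Table 1: The three reductions. Sizes refer to a formula with $p$ variables and $m$ clauses of three literals each.

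The route through Independent Set joins two occurrences of literals if they lie in the same clause or are complementary. It then needs two translations. From an assignment, one chooses a true occurrence in each clause and checks both kinds of edges. From an independent set of size $m$, one shows that it represents every clause and is consistent, and extends it to an assignment. Theorem 4.1 needs neither the graph nor the translations, because the feasible sets of $p$ items are themselves the satisfying assignments.

The saving concerns the whole argument from SAT. A reader who takes the hardness of Independent Set for granted already has the theorem by restriction. The earlier routes also give instances with $b=1$, a property that is not part of the theorem in [1] and that our construction does not have in general.

## 5. Min-max regret and min-max relative regret

### 5.1 Uncertainty in the weights only

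As noted in [1], both regret criteria reduce to AbKP_W in this case. For our instances this takes the following form.

**Corollary 5.1.** *With $S$ unbounded, RgKP and ReKP$_0$ are strongly NP-hard, even if all profits are 1 and all weights are 0 or 1.*

**Proof:** In the instances of Theorem 4.1 we have $F_C^*=\min\{2p,\,|C|+p-1\}>0$. Let $F^*=\max_C F_C^*$. A feasible set $X$ has maximum regret $F^*-|X|$ and maximum relative regret $1-|X|/F^*$. The two optima are therefore at most $F^*-p$ and $1-p/F^*$, respectively, exactly when the SAT instance is satisfiable. □

### 5.2 Uncertainty in the profits only

We now prove the two remaining theorems of [1]. The first follows from the known observation that approximating a regret of zero means solving the deterministic problem; see, for instance, Kasperski and Zieliński [11]. By an *approximation algorithm* we mean a polynomial-time algorithm that returns a feasible solution of value at most $\rho$ times the optimum, where $\rho$ is finite and may depend on the instance.

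**Theorem 5.2** ([1, Theorem 6.1]). *Unless $P=NP$, no approximation algorithm exists for ReKP$_0$, even with two scenarios that differ only in the profits.*

**Proof:** The deterministic knapsack problem is NP-hard [3, 6]. We may assume that its profits are positive, that every item fits on its own, and that the items do not all fit together. Given such an instance with profit vector $V$, keep the weights and the capacity, and use the two profit vectors $V$ and $2V$. Under both scenarios, a feasible set has relative regret 0 if it is an optimal knapsack solution, and positive relative regret otherwise. The optimum of ReKP$_0$ is thus 0, so an approximation algorithm must return an optimal knapsack solution. □

The second follows by moving the clauses from the weights to the profits. This is the covering encoding mentioned in Section 3, applied to $(\star)$.

**Theorem 5.3** ([1, Theorem 6.2]). *With $S$ unbounded, ReKP$_0$ is strongly NP-hard, even if all weights are 1 and all profits are 0 or 1.*

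**Proof:** Add the clauses $\{z_j,\bar z_j\}$ to an instance of SAT as before. Take the $2p$ literals as items of weight 1, and let $b=p$. In the scenario of clause $C$, the literals of $C$ have profit 1 and all others have profit 0. The standing assumptions hold, and $1\le F_C^*\le p$.

The relative regret $1-|X\cap C|/F_C^*$ of a feasible set $X$ equals 1 if $X$ misses $C$, and is at most $1-1/p$ otherwise. A feasible set that meets every clause has exactly $p$ elements, because it meets the $p$ added pairs. By $(\star)$, the optimum is at most $1-1/p$ if the instance is satisfiable, and equals 1 if it is not. The construction takes polynomial time and uses no number larger than $p$. □

## 6. Summary and conclusions

We have proved the strong NP-hardness of the knapsack problem with uncertain weights and unboundedly many scenarios from Cook's theorem alone. Giving weight to the literals outside a clause lets the single capacity $p-1$ enforce clauses of every length, including those that make the chosen literals consistent. The same instances establish strong NP-hardness for both regret criteria, and the same clauses, used as profits, do so for relative regret with uncertain profits.
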